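# A Short Lagrangian Proof of Convergence for Graph Learning with Network Games Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Wai and So learn a graph topology through a bilevel program whose lower level is a network game. Their main theorem states that a two-timescale gradient (TTGD) algorithm reaches an $\mathcal O(1/K)$-stationary point in $K$ iterations. We give a short, self-contained proof. The key observation is that every TTGD action profile, however far from equilibrium, exactly minimizes the Lagrangian of the program at the multiplier that the algorithm already computes. As a result, we need neither the Lipschitz continuity of the equilibrium map, nor the smoothness of the reduced objective, nor a recursion for the distance to a moving equilibrium. The proof covers every lower-level step size in $(0,1]$ and gives an explicit upper-level step size. We also show that the explicit step size range in the original appendix needs correction, and that the order of ours in the number of nodes is optimal.

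## I. Introduction

Priors derived from network dynamics turn graph learning into bilevel optimization. In [1], each candidate graph defines a game and is rewarded by the social welfare at its Nash equilibrium (NE). The TTGD algorithm avoids computing the NE by alternating one damped best response with one projected gradient step. Theorem 1 of [1] guarantees that this procedure approaches stationarity at rate $\mathcal O(1/K)$.

Such guarantees are usually proved by *tracking*. One compares the algorithm with gradient descent on the reduced objective $\ell$, and controls the distance from the actions to an equilibrium that moves at every iteration. Much of the work goes into the regularity of these implicitly defined objects.

This paper works with the ordinary Lagrangian, which is an explicit function of the iterates. The NE enters only in the last step, because the theorem measures stationarity through $\nabla\ell$. Table I compares the two routes.

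| Ingredient | Tracking proof in [1] | This paper |
|---|---|---|
| Strong monotonicity of the game | Lemma 1 | not needed |
| Lipschitz continuity of the NE map | Lemma 3 | not needed |
| Smoothness of $\ell$ | Lemma 5 | not needed |
| Perturbation of a linear system | Lemmas 4 and 5 | one identity |
| Lower-level recursion | distance to a moving NE (Prop. 4) | one identity for the residual |
| Coupling of the two levels | quoted sequence lemma (Prop. 3) | one summation |

*Table I: Ingredients of the two proofs.*

Our contributions are as follows.

- We prove Theorem 1 of [1] under its original assumption, for every lower-level step size in $(0,1]$ and with an upper-level step size independent of the initialization. Appendices A and B contain the entire proof.
- We examine the explicit step size range in [1, App. C], whose derivation treats the spectral radius of a nonsymmetric matrix as its spectral norm. Our proof recovers that whole range whenever the resulting norm bound holds. Without the bound, we exhibit a step size in the range for which TTGD cycles forever.

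**Related Works.** The proof in [1] adapts [3], and the journal version [2] extends the model and algorithm to other priors. Compact forms of tracking include the Lyapunov function of Chen, Sun and Yin [4] and the tracking inequalities of Dizon and Valkonen [5]; see [6], [7] for recent developments. The arguments of [4], [5] streamline the coupling of the two levels, but still rest on a Lipschitz solution map, a descent inequality for $\ell$, and a moving-target recursion. We avoid these three steps by using the concavity assumed in [1], so our argument is more specialized than theirs.

Lagrangian merit functions are not new. The closest works are Hamdi and Griewank [8], who use a doubly augmented Lagrangian for one-shot design optimization, and Xiao, Lu and Chen [9], whose bilevel analysis evaluates a Lagrangian at the adjoint variable. Splitting its change into primal decrease and multiplier drift comes from the analysis of nonconvex ADMM [10]; see [11] for a version with Bellman constraints. Our summation is a standard small-gain argument [12]. What we add is that the TTGD actions are exact minimizers of the Lagrangian, so that neither a penalty term nor a tracking term is required.

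## II. Preliminary: The GLGP Problem and TTGD

We recall the setting of [1]. Fix $N\ge2$, parameters $c,\beta,\lambda>0$, and marginal benefits $b\in\mathbb R^N_+$. Given node signals $x_1,\dots,x_N\in\mathbb R^M$, let $D_{ij}=\|x_i-x_j\|_2^2/(2M)$ and

$$J(W)=\langle D,W\rangle+\beta\|W\|_F^2,\qquad \mathcal S=\{W\ge0:\ \operatorname{diag}(W)=0,\ W\mathbf 1=c\mathbf 1\}.\tag{1}$$

The interaction function $f$ acts entrywise on vectors. The assumption of [1] is equivalent to the following.

**H1.** *We have $c<1$, and $f:\mathbb R_+\to\mathbb R_+$ is concave and twice differentiable with $f(0)=0$, $0\le f'\le1$ and $|f''|\le1$.*

Throughout, set $\delta=1-c$ and $R=\|b\|_\infty/\delta$. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum, which is at most $\sqrt N\|\cdot\|_F$.

For $W\in\mathcal S$, the best response map is $\mathsf T(y;W)=b+Wf(y)$. It is a $c$-contraction of $\mathbb R^N_+$ in $\|\cdot\|_\infty$ and preserves $[0,R]^N$. Its unique fixed point is the equilibrium $y^{\sf NE}(W)\in[0,R]^N$. The problem of graph learning with network games prior is

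$$\min_{W\in\mathcal S,\ y\ge0}\ \Phi(W,y):=J(W)-\lambda\mathbf 1^\top y\quad\text{s.t.}\quad y=\mathsf T(y;W),\tag{GLGP}$$

and its reduced objective is $\ell(W)=\Phi(W,y^{\sf NE}(W))$.

For $W\in\mathcal S$ and $y\ge0$, the matrix $A=W\operatorname{Diag}(f'(y))$ is nonnegative with $\|A\|_\infty\le c$. Hence the adjoint equation

$$p=\lambda\mathbf 1+A^\top p\tag{2}$$

has a unique solution $p(W,y)$. The gradient estimate in [1, Eq. (10)] is

$$\widehat\nabla\Phi(W,y)=\nabla J(W)-p(W,y)f(y)^\top.\tag{3}$$

It equals $\nabla\ell(W)$ at $y=y^{\sf NE}(W)$. Indeed, extend $f$ linearly to the negative axis. The implicit function theorem gives $(I-A)\,\mathrm dy=(\mathrm dW)f(y)$, and so $\lambda\mathbf 1^\top\mathrm dy=p^\top(\mathrm dW)f(y)$.

From any $W^0\in\mathcal S$ and $y^0\in\mathbb R_+^N$, TTGD iterates

$$y^{k+1}=y^k+\alpha\big(\mathsf T(y^k;W^k)-y^k\big),\tag{4a}$$

$$W^{k+1}=\mathsf{Proj}_{\mathcal S}\big(W^k-\gamma\widehat\nabla\Phi(W^k,y^{k+1})\big).\tag{4b}$$

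Stationarity is measured by $\mathcal G(W)=\gamma^{-1}\big(W-\mathsf{Proj}_{\mathcal S}(W-\gamma\nabla\ell(W))\big)$.

## III. Convergence Analysis via the Lagrangian

We first interpret TTGD as a block method on the Lagrangian of (GLGP), and then state the convergence result.

### A. Lagrangian Interpretation of TTGD

Consider

$$\mathcal L(W,y,p)=\Phi(W,y)-p^\top\big(\mathsf T(y;W)-y\big).\tag{5}$$

As a function of $W$, this is $\beta\|W\|_F^2$ plus an affine term. At $p=p(W,y)$, its partial gradient in $W$ is exactly (3). Thus (4b) is an exact projected gradient step on a quadratic. Moreover, (2) says that $\nabla_y\mathcal L=0$, which leads to part (a) below.

**Proposition 1.** *Assume H1. Let $W,\tilde W\in\mathcal S$ and $y,\tilde y\in\mathbb R^N_+$, and put $p=p(W,y)$, $\tilde p=p(\tilde W,\tilde y)$. Then:*

*(a) $\mathcal L(W,y,p)\le\mathcal L(W,\tilde y,p)$.*

*(b) $\|p\|_1\le\lambda N/\delta$, and*

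$$\|p-\tilde p\|_1\le\frac{\lambda N}{\delta^2}\Big(\sqrt N\,\|W-\tilde W\|_F+c\,\|y-\tilde y\|_\infty\Big).\tag{6}$$

The proof is in Appendix A. Notice that (a) does not require $y$ to be near the NE.

### B. Convergence Rate

By the above, neither the graph update nor the action update increases $\mathcal L$, provided that $\gamma\le1/\beta$ and each is evaluated at the appropriate multiplier. Only the change of multiplier can increase it, and that increase is a product of two small quantities. This yields our main result.

**Theorem 1.** *Assume H1. Let $\alpha\in(0,1]$ and*

$$0<\gamma<\frac1{\beta+\kappa},\qquad \kappa:=\frac{\lambda N^2R\,(\delta+cR)}{\alpha\,\delta^4}.\tag{7}$$

*From any initialization, TTGD satisfies $\sum_{k\ge1}\|\mathcal G(W^k)\|_F^2<\infty$. In particular, for all $K\ge1$,*

$$\min_{k=1,\dots,K}\big\|\gamma^{-1}\big(W^k-\mathsf{Proj}_{\mathcal S}(W^k-\gamma\nabla\ell(W^k))\big)\big\|_F^2=\mathcal O(K^{-1}).$$

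The proof is in Appendix B. Taking $\alpha=(1-c)/(1+c)^2$ gives Theorem 1 of [1].

## IV. Comparison of Step Sizes

This section is not needed for Theorem 1. Appendix C of [1] makes the condition $\gamma\ll\alpha$ explicit as

$$\alpha=\frac{1-c}{(1+c)^2},\qquad \gamma\le\min\Big\{\frac3{4L_\ell},\ \frac{\alpha\delta}{4LL_y}\Big\}.\tag{8}$$

In our notation, the constants given there are

$$L_y=\frac{\sqrt NR}\delta,\qquad L_\ell=2\beta+\frac{\lambda\sqrt N}\delta(2+cL_y)L_y,\qquad L=\frac{\lambda\sqrt N}\delta\Big(1+cL_y+\frac{c\sigma}\delta\Big),$$

where $\sigma^2=(1-\frac{\alpha\delta}2)\|y^1-y^{\sf NE}(W^0)\|_2^2+2cL_y^2(\frac2{\alpha\delta}-1)$.

They are derived using $\|W\|_2\le c$. This bound holds for symmetric $W\in\mathcal S$, but not on all of $\mathcal S$: if every other node puts its whole weight on one hub, then $\|W\|_2\ge c\sqrt{N-1}$. When the bound is granted, our proof covers all of (8).

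**Proposition 2.** *Assume H1 and suppose that $\|W^k\|_2\le c$ for every $k$. Then the conclusion of Theorem 1 holds for all positive step sizes satisfying (8).*

In general, however, (8) does not imply convergence.

**Proposition 3.** *Let $f(x)=x$, $c=1/2$, $\beta=1$, $\alpha=2/9$ and $\lambda=\sqrt N$, with $N\ge5$ odd. There are signals, benefits with $\|b\|_\infty=149/\lambda$, and an initialization such that $\inf_k\|\mathcal G(W^k)\|_F>0$ whenever $\gamma\ge N^{-2}$. For all large $N$, the choice $\gamma=N^{-2}$ satisfies (8).*

On these instances $\kappa=\Theta(N^2)$, so the order $N^{-2}$ in (7) cannot be improved. The two propositions are proved in Appendices C and D.

## V. Conclusions

The adjoint vector computed by TTGD makes the current actions a global minimizer of the Lagrangian. This reduces the convergence analysis to a residual identity, a descent inequality for an explicit function, and one summation. The resulting step size is valid for all directed graphs in $\mathcal S$, including the hub graphs that the network games prior favors.

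## References

[1] C. Zhang, S. Liu, H.-T. Wai, and A. M.-C. So, "Network games induced prior for graph topology learning," arXiv:2410.24095, 2024.

[2] C. Zhang, S. Liu, H.-T. Wai, and A. M.-C. So, "Learning graph topology with functional priors via bilevel optimization," arXiv:2606.13885, 2026.

[3] M. Hong, H.-T. Wai, Z. Wang, and Z. Yang, "A two-timescale stochastic algorithm framework for bilevel optimization: Complexity analysis and application to actor-critic," *SIAM J. Optim.*, vol. 33, no. 1, pp. 147–180, 2023.

[4] T. Chen, Y. Sun, and W. Yin, "Tighter analysis of alternating stochastic gradient method for stochastic nested problems," arXiv:2106.13781, 2021.

[5] N. Dizon and T. Valkonen, "Differential estimates for fast first-order multilevel nonconvex optimisation," arXiv:2412.01481, 2024.

[6] E. Suonperä and T. Valkonen, "Single-loop approaches to nonsmooth bilevel optimisation," arXiv:2606.19143, 2026.

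[7] Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, and H. Ye, "Sharper analysis of single-loop methods for bilevel optimization," arXiv:2607.10263, 2026.

[8] A. Hamdi and A. Griewank, "Reduced quasi-Newton method for simultaneous design and optimization," *Comput. Optim. Appl.*, vol. 49, 2011.

[9] Q. Xiao, S. Lu, and T. Chen, "A generalized alternating method for bilevel learning under the Polyak–Łojasiewicz condition," arXiv:2306.02422, 2023.

[10] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," arXiv:1410.1390, 2014.

[11] Z. Peng, "Markovian nonconvex ADMM for reinforcement learning: Bellman-resolvent stability beyond smooth blocks," arXiv:2609.36859, 2026.

[12] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Autom. Control*, vol. 11, 1966.

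## Appendix A: Proof of Proposition 1

Since $A\ge0$ and $\|A\|_\infty\le c$, the series $p=\lambda\sum_{t\ge0}(A^\top)^t\mathbf 1$ shows that $p\ge0$ and $\|p\|_1\le\lambda N/\delta$.

As $W^\top p\ge0$ and $f$ is concave, $\mathcal L(W,\cdot,p)$ is convex. Its gradient at $y$ is $p-\lambda\mathbf 1-A^\top p=0$. This proves (a).

Let $\tilde A=\tilde W\operatorname{Diag}(f'(\tilde y))$. Subtracting the two adjoint equations gives

$$p-\tilde p=A^\top(p-\tilde p)+(A-\tilde A)^\top\tilde p,\tag{9}$$

so $\delta\|p-\tilde p\|_1\le\|A-\tilde A\|_\infty\|\tilde p\|_1$. Since $|f'|\le1$ and $|f''|\le1$, we have $\|A-\tilde A\|_\infty\le\|W-\tilde W\|_\infty+c\|y-\tilde y\|_\infty$. This proves (6). ∎

## Appendix B: Proof of Theorem 1

Let $q=1-\alpha\delta<1$. By (4a), $y^k\ge0$ and $\|y^{k+1}\|_\infty\le q\|y^k\|_\infty+(1-q)R$, so $\limsup_k\|y^k\|_\infty\le R$. Because (7) is strict, we may enlarge $R$ slightly and discard finitely many iterations to arrange that $y^k\in[0,R]^N$ for all $k$. Write

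$$r^k=\mathsf T(y^k;W^k)-y^k,\qquad \rho_k=\|r^k\|_\infty,\qquad d_k=\|W^k-W^{k-1}\|_F,$$

$$p^k=p(W^k,y^{k+1}),\qquad \mathcal L_k=\mathcal L(W^k,y^{k+1},p^k).$$

The sequence $\mathcal L_k$ is bounded, since its three arguments are.

**Step 1: Residual.** From $y^k-y^{k-1}=\alpha r^{k-1}$ we get

$$r^k=(1-\alpha)r^{k-1}+W^{k-1}\big(f(y^k)-f(y^{k-1})\big)+(W^k-W^{k-1})f(y^k),$$

and therefore

$$\rho_k\le q\rho_{k-1}+\sqrt NR\,d_k.\tag{10}$$

**Step 2: Descent.** We change the actions, the multiplier and the graph in turn:

$$\begin{aligned}
\mathcal L_k&\le\mathcal L(W^k,y^k,p^k)\\
&=\mathcal L(W^k,y^k,p^{k-1})-(p^k-p^{k-1})^\top r^k\\
&=\mathcal L_{k-1}+\big\langle\widehat\nabla\Phi(W^{k-1},y^k),W^k-W^{k-1}\big\rangle+\beta d_k^2-(p^k-p^{k-1})^\top r^k.
\end{aligned}$$

The inequality is Proposition 1(a), and the equalities follow from (5). The optimality condition of the projection (4b) bounds the inner product by $-d_k^2/\gamma$. Applying (6) to the last term, with $\|y^{k+1}-y^k\|_\infty=\alpha\rho_k$, gives

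$$(\gamma^{-1}-\beta)\,d_k^2\le\mathcal L_{k-1}-\mathcal L_k+\frac{\lambda N}{\delta^2}\big(\sqrt Nd_k+c\alpha\rho_k\big)\rho_k.\tag{11}$$

**Step 3: Summation.** Let $u=(\sum_{k=1}^Kd_k^2)^{1/2}$ and $v=(\sum_{k=1}^K\rho_k^2)^{1/2}$. By (10) and the triangle inequality in $\mathbb R^K$, we have $v\le\rho_0+qv+\sqrt NRu$. That is, $v\le(\rho_0+\sqrt NRu)/(\alpha\delta)$. Summing (11) and using Cauchy–Schwarz, we obtain

$$(\gamma^{-1}-\beta)\,u^2\le\mathcal L_0-\mathcal L_K+\frac{\lambda N}{\delta^2}\big(\sqrt Nu+c\alpha v\big)v\le\kappa u^2+C(1+u),$$

with $C$ independent of $K$. Since $\gamma^{-1}-\beta>\kappa$, the quantity $u$ is bounded uniformly in $K$, and hence so is $v$. Thus $\sum_k(d_k^2+\rho_k^2)<\infty$.

**Step 4: Stationarity.** Let $\bar y=y^{\sf NE}(W^k)$. Contraction gives $\|y^k-\bar y\|_\infty\le\rho_k+c\|y^k-\bar y\|_\infty$, so $\|y^{k+1}-\bar y\|_\infty\le(\alpha+\delta^{-1})\rho_k$. By H1 and Proposition 1(b), both factors of $p(W,y)f(y)^\top$ are bounded and Lipschitz in $y\in[0,R]^N$, uniformly in $W$. As the projection is nonexpansive,

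$$\|\mathcal G(W^k)\|_F\le\gamma^{-1}d_{k+1}+\big\|\widehat\nabla\Phi(W^k,y^{k+1})-\widehat\nabla\Phi(W^k,\bar y)\big\|_F\le\gamma^{-1}d_{k+1}+C'\rho_k,$$

with $C'$ independent of $k$. The right side is square summable by Step 3. The rate follows because a minimum of $K$ terms is at most their average. ∎

## Appendix C: Proof of Proposition 2

Run Appendix B with $\rho_k=\|r^k\|_2$. Since $\|W^{k-1}\|_2\le c$, inequality (10) is unchanged. Taking Euclidean norms in (2) and (9) gives

$$\|p^k\|_2\le\frac{\lambda\sqrt N}\delta,\qquad \|p^k-p^{k-1}\|_2\le\frac{\lambda\sqrt N}{\delta^2}(d_k+c\alpha\rho_k).$$

The last term of (11) therefore becomes $\lambda\sqrt N\delta^{-2}(d_k+c\alpha\rho_k)\rho_k$, and Step 3 holds with $\kappa$ replaced by

$$\kappa_2=\frac{\lambda\sqrt N}{\delta^2}(1+cL_y)\frac{L_y}\alpha\le\frac{LL_y}{\alpha\delta}.$$

Since $L_\ell\ge2\beta$, condition (8) gives the required strict inequality $\gamma(\beta+\kappa_2)\le\frac38+\frac14<1$. Step 4 is unchanged because $\|r^k\|_\infty\le\|r^k\|_2$. ∎

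## Appendix D: Proof of Proposition 3

**Construction.** Write $N=2m+1$. Split the nodes into a hub $h$ and two groups $V_1,V_2$ of size $m$. Let $[s,t,w]$ denote the vector equal to $s/\lambda$ at $h$, to $t/\lambda$ on $V_1$, and to $w/\lambda$ on $V_2$. Set $b=[0,0,149]$.

Take $M=m+1$ and $x_h=0$. Give the nodes of $V_1$ mutually orthogonal signals, and give all nodes of $V_2$ one common signal orthogonal to those. Scale the signals so that

$$D_{hj}=600\quad(j\in V_1),\qquad D_{hj}=600+149(m+2)\quad(j\in V_2).$$

Then $D_{ij}=0$ within $V_2$, and $D_{ij}\ge1200$ for $i\in V_1$ and $j\notin\{i,h\}$.

For $a\in\{1,2\}$, define $W_a\in\mathcal S$ as follows. Row $h$ is uniform on $V_a$. Each row in $V_1$ puts all its weight on $h$. Each row in $V_2$ is uniform on the other nodes of $V_2$.

Let $z_1=[77,43,298]$ and $z_2=[93,42,298]$. We have

$$\mathsf T(z_2;W_1)=[21,\,46.5,\,298],\qquad \mathsf T(z_1;W_2)=[149,\,38.5,\,298].$$

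Hence (4a) sends $z_2$ to $z_1$ under $W_1$, and $z_1$ to $z_2$ under $W_2$. Start from $(W^0,y^0)=(W_1,z_2)$. To obtain a cycle, it remains to show that (4b) sends $(W_a,z_a)$ to $W_{3-a}$.

**Graph update.** The vector $\pi=p/\lambda$ solves $\pi=\mathbf 1+W^\top\pi$. This gives $\pi_h=\frac23(m+2)$ at $W_1$ and $\pi_h=\frac12(m+2)$ at $W_2$, with $\pi_i\le2$ on $V_1$ in both cases. The entries of (3) are

$$g_{ij}=D_{ij}+2W_{ij}-\pi_i\lambda y_j.$$

The projection acts on each row separately. A feasible row $\omega$ is the projection of a row $\xi$ exactly when $\xi_j-\omega_j$ attains its off-diagonal maximum at every $j$ in the support of $\omega$.

*Case 1: $i\in V_1$.* For $j\notin\{i,h\}$ we have $g_{ih}\le601<1200-2\cdot298\le g_{ij}$. The row stays fixed.

*Case 2: $i\in V_2$.* On the support of the row, $g_{ij}=\frac1{m-1}-298\pi_i$. For $j\notin V_2$, $g_{ij}\ge600-298\pi_i$. The row again stays fixed.

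*Case 3: $i=h$.* At $y=[s,t,298]$, the entry $g_{hj}$ takes one value $g_1$ on $V_1$ and one value $g_2$ on $V_2$, with

$$g_1-g_2=(298-t)\pi_h-149(m+2)\pm\tfrac1m.$$

The sign is $+$ at $W_1$ and $-$ at $W_2$. Thus $g_a-g_{3-a}\ge21(m+2)$ at $W_a$, provided that $t\le43$ when $a=1$ and $t\ge42$ when $a=2$. The projection criterion moves the whole row uniformly onto $V_{3-a}$ as soon as $\gamma(g_a-g_{3-a})\ge1/m$. This holds for $\gamma\ge N^{-2}$, since $21m(m+2)\ge N^2$.

Hence TTGD alternates between $W_1$ and $W_2$.

**Non-stationarity.** The equilibria are $y^{\sf NE}(W_1)=[0,0,298]$ and $y^{\sf NE}(W_2)=[149,\,74.5,\,298]$. Both satisfy the conditions on $t$ in Case 3, so an exact gradient step also switches the hub's row. Consequently $\|\mathcal G(W^k)\|_F^2\ge1/(2m\gamma^2)$ for every $k$.

Finally, $\lambda=\sqrt N$ gives $L_y=596$ and $\|y^1-y^{\sf NE}(W^0)\|_2\le77$. Thus $\sigma=\mathcal O(1)$ and $L,L_\ell=\mathcal O(N)$. The upper bound in (8) is therefore $\Omega(1/N)$, which exceeds $N^{-2}$ for all large $N$. ∎
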